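# Sharp FLOP Guarantees for Multi-Versioned Generalized Matrix Chains with Symbolic Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generalized Matrix Chain (GMC) is a product whose factors may be structured, transposed, or inverted. If the sizes are unknown at compile-time, a compiler can emit several code variants and choose one at run-time. López, Karlsson, and Bientinesi showed that, for a chain of $n$ matrices, at most $n+1$ variants keep the number of floating-point operations (FLOPs) within a factor 16 of optimal for all sizes. For their variants and their leading-order FLOP model, we lower the factor to 3 without adding any variant. We show that 3 is best possible: for every fixed $\varepsilon>0$, some chains need exponentially many variants to reach $3-\varepsilon$. We also determine the trade-off between the number of variants and the guarantee. For large $n$ and a budget of $K$ variants with $n^2\le K\le 2^n$, the best factor that can be guaranteed for all chains of length $n$ is $3-\Theta\big((\log K/n)^{1/5}\big)$.

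## I. Introduction

Linear algebra expressions are usually written long before the sizes of their operands are known. Yet the sizes decide which sequence of kernel calls is efficient, and a sequence that suits one input can be arbitrarily wasteful on another. *Multi-versioning* addresses this by compiling a few sequences, called *variants*, together with a function that selects one at run-time. Every variant adds code, so one wants to know what a given number of variants can guarantee.

López, Karlsson, and Bientinesi [1] posed this question for GMCs. They proved that a set of at most $n+1$ *fanning-out* variants always contains one whose FLOP count is within a factor 16 of optimal. They regard this constant as pessimistic, and the largest ratio in their FLOP experiments on such sets is close to 2. The true constant was left open, as was the effect of additional variants on the worst case.

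A small example shows what is at stake. Consider a sequence of lower-triangular matrices of order $x$ inside a chain whose smallest size is $\mu$. A fanning-out variant applies them one at a time to a panel of width $\mu$, for $x^2\mu$ FLOPs each. Multiplying them together first costs $x^3/3$ FLOPs each. The second option is three times cheaper when $x=\mu$, and far more expensive when $x\gg\mu$. We show that this effect determines the worst case, even when inverses and all other features are present.

Our contributions, all for the variants and the FLOP model of [1] and for $n\ge3$, are the following:

- We identify at most $n+1$ fanning-out variants that are within a factor 3 of optimal for every GMC and all sizes (Theorem 1). The bound on the total penalty thus drops from 15 to 2. The factor improves further, down to 2, when few neighboring matrices have the same triangularity.
- For $\varepsilon\le1/48$ and $n\ge\varepsilon^{-4}$, we construct $(n+1)\varepsilon^{-1}2^{O(\varepsilon^5n)}$ variants that achieve the factor $3-\varepsilon$ (Theorem 2).
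- We prove that, on some chains, every set that achieves $3-\varepsilon$ has at least $\frac12 2^{\Omega(\varepsilon^5n)}$ variants (Theorem 3). Both the constant 3 and the exponent 5 are therefore optimal.

Theorem 1 applies to chains of practical length. Theorems 2 and 3 involve large constants and describe the behavior of long chains.

*Organization of the paper.* Section II reviews earlier work, and Section III fixes the model. Section IV proves the factor 3. Section V expands the set of variants, and Section VI gives the matching lower bounds. Section VII concludes. The appendix contains a case analysis and the list of kernels.

## II. Related Work

For standard matrix chains with known sizes, an optimal parenthesization can be found by dynamic programming [2]. Linear-time approximations are due to Chin [3] and to Hu and Shing [4]. These methods inspect the sizes and may return any of a large number of parenthesizations.

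Chandra [5] showed that fanning out from the smallest size costs less than twice the optimum. López et al. [6] turned this into a statement about symbolic sizes: for standard chains with $n\ge4$, the $n+1$ fanning-out parenthesizations give the factor 2, and each of them is needed for a bounded factor.

Chains of square dense and triangular matrices were studied by Ben Charrada et al. [7], and GMCs with known sizes by Barthels et al. [8]. The closest work to ours is [1]. From it we take the model, the variants, and the idea of keeping one variant per class of equal sizes. Its proof extends Chandra's matching of cost terms, losing a factor 8 when comparing two kernels and a factor 2 in the matching. We replace the matching by a potential function, in the manner of amortized analysis [9], and show that these losses do not compound.

Sets that contain a near-optimal solution for every parameter value also appear in multi-parametric optimization. The construction of Helfrich et al. [10] assumes affine dependence on the parameters and is exponential in their number. Here the costs are cubic and the number of parameters grows with $n$.

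## III. Chains, Variants, and Costs

This section restates the model of [1] in the form that the proofs use.

### A. Matrix features

We write a chain as $M_1\cdots M_n$ with $n\ge3$, where $M_j$ includes its unary operators and has size $q_{j-1}\times q_j$. Each matrix is general, symmetric, lower-triangular, or upper-triangular. It may be marked invertible, positive-definite, or orthogonal. After the simplifications of [1], no orthogonal matrix is inverted or triangular. Transposition is free, and triangularity always refers to the matrix after transposition.

The features and operators form the *shape*, and a compatible size vector $\boldsymbol q$ is an *instance*. A matrix is *rectangular* if the shape does not force it to be square. Such a matrix is general, not inverted, and not marked invertible or orthogonal. The square matrices partition the sizes into $n_{\rm c}\le n+1$ classes of necessarily equal sizes.

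A *run* is either a maximal sequence of adjacent matrices of the same triangularity, or a single non-triangular matrix. We denote the number of runs by $r$.

### B. From parenthesization to variant

An *operand* is an input matrix or an intermediate result, and an *association* is the product of two operands. Every operand is of one of three kinds:

- *triangular*, whether inverted or not;
- *plain*, meaning neither triangular nor inverted;
- *pending*, meaning inverted and not triangular.

Each parenthesization defines one variant through two rules.

**(R1)** An association is *propagated* if both operands are inverted, or if one is pending and the other is orthogonal or invertible triangular. It is then evaluated as $XY=(Y^{-1}X^{-1})^{-1}$, and the result is an inverted operand. Every other association is *direct*, and its result is not inverted.

**(R2)** An association of two operands of the same triangularity is a *merge*, and its result has that triangularity. Every other result is general. A result is marked invertible, or orthogonal, only if both operands are.

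Consequently, non-plain operands and the operands of a propagated association are square. A triangular operand is inverted exactly when all its factors are. Triangular and pending operands are never marked orthogonal. We also use the following consequence.

**(R3)** If an operand is plain and not orthogonal, then the association that consumes it is direct, and the result is again plain and not orthogonal. This applies to every operand that contains a rectangular matrix, and to the result of every direct non-merge association that has a triangular or pending operand.

### C. Cost functions

For an operand $X$ of size $a\times b$, let

$$
\sigma(X)=\begin{cases}a^2&X\text{ triangular},\\ 2ab&\text{otherwise},\end{cases}
\qquad
f(X)=\begin{cases}2a^3/3&X\text{ pending and general},\\ a^3/3&X\text{ pending and symmetric},\\ 0&\text{otherwise}.\end{cases}
$$

The leading-order FLOP counts in [1, Table I] reduce to four rules (see Appendix B). In the last three, $x$ is the common order of the operands.

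- **(C1)** A direct association of $X$ with a plain operand costs $w\,\sigma(X)+f(X)$, where $w$ is the outer size of the plain operand.
- **(C2)** A merge costs $x^3/3$. Two operands of opposite triangularity cost $x^3$ if exactly one is inverted, and $2x^3/3$ otherwise.
- **(C3)** Any other propagated association costs $x^3$ if one operand is triangular, and $2x^3$ if none is.
- **(C4)** A direct association of a pending $X$ with a triangular operand costs between $5x^3/3$ and $2x^3+f(X)$.

As in [1], the cost $T(A,\boldsymbol q)$ of a variant $A$ is the sum over its $n-1$ associations.¹ With $\mathcal A$ the set of all variants, the *factor* of $\mathcal Z\subseteq\mathcal A$ is

$$
\rho(\mathcal Z)=\sup_{\boldsymbol q}\ \frac{\min_{Z\in\mathcal Z}T(Z,\boldsymbol q)}{\min_{A\in\mathcal A}T(A,\boldsymbol q)} .
$$

The total penalty of [1] is $P(\mathcal Z)=\rho(\mathcal Z)-1$.

¹ An inversion can reach the final result only if $n_{\rm c}=1$. All costs are then multiples of $q_0^3$, so a single variant is optimal on all instances, whether or not that last inversion is charged.

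## IV. Theory for Variant Selection

The fanning-out variant $E^h$ evaluates $M_1\cdots M_h$ from right to left and $M_{h+1}\cdots M_n$ from left to right. If both parts are non-empty, it then associates them. We call an index $m$ an *anchor* if $m=0$ or $M_m$ is rectangular. The anchors are the first indices of the $n_{\rm c}$ classes, and we select

$$
\mathcal E_{\rm a}=\{E^m : m\text{ is an anchor}\}.
$$

Fix an instance and an anchor $m$ with $q_m=\min_i q_i$. All costs are homogeneous of degree three, so we rescale to $q_m=1$. The sizes are now real numbers, each at least 1, and we drop $\boldsymbol q$ from the notation.

The *price* of an operand is $p(X)=\sigma(X)+f(X)\ge1$. By (C1), this is the cost of applying $X$ to a panel of width 1. We compare both $E^m$ and its competitors with

$$
F=\sum_{j\notin\{m,m+1\}}p(M_j)+\begin{cases}2q_0q_n&\text{if }0<m<n,\\0&\text{otherwise.}\end{cases}
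$$

Let $R_j=M_{m+1}\cdots M_j$ be the partial results of the suffix in $E^m$. An association of $E^m$ is *exceptional* if it is direct and consumes a pending $R_j$.

**Lemma 1.** *We have $T(E^m)\le F+5/3$. If $E^m$ has no exceptional association, then $T(E^m)\le F$.*

*Proof.* Every partial result of the prefix contains the rectangular matrix $M_m$ and has one column. By (R3) and (C1), applying $M_j$ with $j<m$ costs $p(M_j)$.

Now consider $R_{j-1}M_j$, where $R_{j-1}$ has one row. There are four cases.

- The association is propagated. All three sizes are 1. The cost is at most 1 if $M_j$ is triangular and at most 2 otherwise, so it is at most $p(M_j)$.
- It is direct and $R_{j-1}$ is plain. The cost is $p(M_j)$.
- It is direct and $R_{j-1}$ is triangular. For plain, triangular, and pending $M_j$, the cost is at most $q_j$, $1$, and $2+f(M_j)$, respectively. Each is at most $p(M_j)$.
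- It is exceptional. For plain $M_j$, the cost is at most $2q_j+2/3=p(M_j)+2/3$. For triangular $M_j$, it is at most $8/3=p(M_j)+5/3$.

If $0<m<n$, the last association costs $q_0\sigma(R_n)+f(R_n)\le2q_0q_n+f(R_n)$. Here $f(R_n)\le2/3$, and $f(R_n)=0$ unless this association is exceptional.

By (R3), all partial results after an exceptional association are plain. Hence there is at most one such association. ∎

We next distribute $F$ over the associations of an arbitrary variant $A$. An operand $X=M_{a+1}\cdots M_c$ is said to *start at* $a$, and it receives the potential

$$
\pi(X)=\begin{cases}p(X)&\text{if }m<a\text{ or }m>c,\\ 0&\text{if }m\in\{a,c\},\\ -2q_aq_c&\text{if }a<m<c.\end{cases}
$$

The *charge* of an association $Z=XY$ is $\chi=\pi(X)+\pi(Y)-\pi(Z)$. The intermediate results cancel, so the charges of $A$ sum to

$$
\sum_{j=1}^n\pi(M_j)-\pi(M_1\cdots M_n)=F. \tag{1}
$$

An association is *opening* if it is not a merge and consumes a triangular operand that starts at $m$. A variant has at most one opening association. Indeed, its triangular operands that start at $m$ are nested, and all but the largest are consumed by merges.

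**Lemma 2.** *An association with cost $t$ and charge $\chi$ satisfies*

$$
\chi\le\begin{cases}2t+1/3&\text{if it is a merge},\\ 2t+2/3&\text{if it is opening},\\ 2t-1&\text{otherwise}.\end{cases}
$$

The proof is a case analysis on the position of $m$ and is given in Appendix A. The lemma says that only merges, and one further association, can be charged more than twice their cost. The next lemma adds up these bounds.

**Lemma 3.** *Let $A$ be a variant with cost $T$ and with $n-s$ merges. Then $s\ge r$, and*

$$
F\le 2T+\frac{n-4s+8}{3}, \tag{2}
$$

$$
T\ge\frac{n+2s-4}{3}. \tag{3}
$$

*If $A$ has no opening association, the right-hand side of (2) can be lowered by $5/3$.*

*Proof.* Each merge removes a different boundary between two matrices of one run. There are $n-r$ such boundaries, so $s\ge r$.

Exactly $s-1$ associations are not merges. Without an opening association, (1) and Lemma 2 give $F\le2T+(n-s)/3-(s-1)$. An opening association adds at most $5/3$. This proves (2) and the last statement.

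For (3), let $u$ be the number of associations of two operands of opposite triangularity, and let $v$ be the number with no triangular operand. By (C1)–(C4), these cost at least $2/3$ and at least $2$, respectively. A merge costs at least $1/3$, and every remaining association costs at least 1. Hence

$$
T\ge\frac{n-s}{3}+(s-1)-\frac u3+v .
$$

As the evaluation proceeds, the number of non-triangular operands rises by one with each association counted by $u$. It falls by one with each association counted by $v$, and is otherwise unchanged. It ends at no more than 1, so $u\le v+1$. Therefore $v-u/3\ge-1/3$, which gives (3). ∎

Lemma 1 and (2) combine to

$$
T(E^m)\le F+\frac53\le 2T+\frac{n-4s+13}{3}. \tag{4}
$$

**Theorem 1.** *For every shape with $n\ge3$ matrices and $r$ runs, the set $\mathcal E_{\rm a}$ has at most $n_{\rm c}\le n+1$ variants, and*

$$
\rho(\mathcal E_{\rm a})\le\min\left\{3,\ \max\left\{2,\ \frac{3n+5}{n+2r-4}\right\}\right\}.
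$$

*On each instance, the bound is met by $E^m$ for any anchor $m$ of minimum size.*

*Proof.* Let $A$ be optimal on the instance, with $T$ and $s$ as in Lemma 3. If $n-4s+13\le0$, then (4) gives $T(E^m)\le2T$. Otherwise, (3) and (4) give

$$
\frac{T(E^m)}{T}\le2+\frac{n-4s+13}{n+2s-4}=\frac{3n+5}{n+2s-4}.
$$

Since $s\ge r$, this proves the bound that involves $r$. The last fraction is below 3 when $s\ge3$. It remains to prove $T(E^m)\le3T$ for $s\le2$.

If $s=1$, the chain is a single triangular run, and all variants have the same cost.

Let $s=2$, so that $T\ge n/3$. If $A$ has no opening association, or $E^m$ has no exceptional one, then (4) improves by $5/3$. This gives $T(E^m)\le2T+n/3\le3T$. Assume therefore that both associations are present.

The only non-merge of $A$ is its final association $XY$, and each of $X$ and $Y$ is the product of one run. One of the two is triangular and starts at $m$. It cannot be $Y$, since then every $R_j$ would be triangular. Hence $m=0$ and $X=M_1\cdots M_b$ is triangular.

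The exceptional association consumes a pending $R_j$ with $b<j<n$. Thus $Y$ has at least two factors, and it is triangular and opposite to $X$. All sizes equal 1, and $F=n-1$.

The association $R_bM_{b+1}$ is propagated, since otherwise (R3) would exclude a later pending $R_j$. So $M_1,\dots,M_b$ are inverted, and $X$ is inverted. The exceptional association is direct, so $M_{j+1}$ is not inverted, and neither is $Y$. By (C2), the association $XY$ costs 1. We conclude that $3T=n+1>F+5/3\ge T(E^m)$. ∎

In particular, the set of all fanning-out variants has total penalty at most 2, where [1, Theorem 1] gives 15. The factor is at most 2 whenever $4r\ge n+13$. This covers every chain with $n\ge5$ in which no two neighbors have the same triangularity, whatever inverses it contains.

In [1, Theorem 2], any index may represent its class. The factor 3 does not survive this freedom. Take $L_1L_2^{-1}U_3^{-1}U_4$, where the $L_i$ are lower-triangular, the $U_i$ are upper-triangular, and $L_1$ and $U_4$ are singular. At unit size, $E^1$ costs $2/3+8/3+1=13/3$. The variant $(L_1L_2^{-1})(U_3^{-1}U_4)$ costs $4/3$, so the ratio is $13/4$.

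## V. Expanding a Set of Variants with a Guarantee

In [1], further variants are chosen greedily from sampled instances. We give a construction that depends only on the shape and lowers the worst-case bound.

The idea comes from (4). If $E^m$ is almost three times too expensive, then most matrices lie in long triangular runs whose order is close to $q_m$. Merging a small fraction of them recovers a fixed part of the loss, provided that the few runs of large order are avoided. We cut the chain into blocks and enumerate the choices within one group of blocks at a time.

Let $0<\varepsilon\le1/48$, and set

$$
k=\left\lfloor\frac1{2\varepsilon}\right\rfloor,\qquad \ell=\left\lfloor\frac1{(24\varepsilon)^3}\right\rfloor,\qquad w=\left\lfloor\frac1{48\varepsilon}\right\rfloor .
$$

For each anchor $m$, do the following.

1. Set $M_{m+1}$ aside, if it exists. Cut what remains of each triangular run into disjoint *segments* of $k$ adjacent matrices, leaving fewer than $k$ unused. Let $N$ be the number of segments.
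2. Form $B=\lfloor N/\ell\rfloor$ disjoint *blocks* of $\ell$ segments each. Divide them into $w$ *groups* of at most $\lceil B/w\rceil$ blocks.
3. For each group and each subset of its blocks, generate one variant. It first multiplies out each segment in the chosen blocks. It then fans out from $q_m$ on the shortened chain.

Let $\mathcal E_\varepsilon$ be the resulting set. The empty subsets show that it contains $\mathcal E_{\rm a}$.

**Theorem 2.** *If $0<\varepsilon\le1/48$ and $n\ge\varepsilon^{-4}$, then every shape with $n$ matrices satisfies*

$$
\rho(\mathcal E_\varepsilon)\le3-\varepsilon
\qquad\text{and}\qquad
|\mathcal E_\varepsilon|\le n_{\rm c}\,\varepsilon^{-1}\,2^{(48\varepsilon)^5n/24}.
$$

*Proof.* Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,

$$
\frac Bw\le\frac n{k\ell w}\le n\cdot4\varepsilon\cdot2(24\varepsilon)^3\cdot96\varepsilon=\frac{(48\varepsilon)^5n}{24}.
$$

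Each anchor contributes at most $2w\cdot2^{B/w}$ variants, and $2w\le\varepsilon^{-1}$. This proves the bound on the size.

Fix an instance and normalize it as in Section IV. Let $T$ and $s$ belong to an optimal variant. We may assume that $T(E^m)>(3-\varepsilon)T$. Note that $\varepsilon n\ge\varepsilon^{-3}\ge48^3$.

*Most matrices lie in segments of small order.* By (4), we have $3(1-\varepsilon)T<n-4s+13$. Together with (3), this gives $(6-2\varepsilon)s<\varepsilon n+17$. It follows that

$$
r\le s\le\varepsilon n,\qquad 3T<\frac{n+9}{1-\varepsilon}\le(1+2\varepsilon)n. \tag{5}
$$

Moreover, (3) gives $T\ge(n-2)/3$, so (4) yields

$$
F+\frac53\le2T+\frac{n+9}{3}\le3T+4. \tag{6}
$$

At most $r(k-1)+1\le rk\le n/2$ matrices lie outside the segments. Hence $kN\ge n/2$. This implies $N\ge\varepsilon n\ge\ell$, and therefore $B\ge N/(2\ell)$.

Let $x_i$ be the order of the matrices in segment $i$, and put $u_i=x_i^2-1\ge0$. The sum $F$ contains at least $n-2$ prices, each at least 1, and a matrix in segment $i$ has price $1+u_i$. By (5) and (6),

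$$
k\sum_iu_i\le F-(n-2)\le2\varepsilon n+5\le3\varepsilon n .
$$

Thus $\sum_iu_i\le6\varepsilon N\le12\varepsilon\ell B$. Call a block *good* if its $u_i$ sum to at most $24\varepsilon\ell$. At least half of the blocks are good.

*Good blocks are worth merging.* Multiplying out segment $i$ costs $(k-1)x_i^3/3$ and lowers $F$ by $(k-1)x_i^2$. In the shortened chain, $m$ still marks an anchor of minimum size. By Lemma 1, a variant from step 3 therefore costs at most

$$
F+\frac53-\sum_{i\text{ chosen}}g_i,\qquad g_i=(k-1)\left(x_i^2-\frac{x_i^3}{3}\right). \tag{7}
$$

For $x=\sqrt{1+u}$, we have $x^3=x+ux\le(1+u/2)+u(1+\sqrt u)$. Hence $g_i\ge(k-1)(2-u_i^{3/2})/3$. Within a good block,

$$
\sum_i u_i^{3/2}\le\Big(\sum_iu_i\Big)^{3/2}\le(24\varepsilon\ell)^{3/2}\le\ell .
$$

The $g_i$ of a good block thus sum to at least $(k-1)\ell/3\ge k\ell/6$. Over all good blocks, they sum to at least $Bk\ell/12\ge kN/24\ge n/48$.

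*One group suffices.* The good blocks of some group contribute at least $n/(48w)\ge\varepsilon n$. Choose exactly these blocks. By (6) and (7), the resulting variant costs at most $3T+4-\varepsilon n$. By (5), we have $T\le n/2$, so this cost is at most $(3-\varepsilon)T$. ∎

## VI. Limits of Multi-Versioning

We now show that no other selection of variants does essentially better. The hard chains contain many long triangular runs, of which a few, chosen at random, have large order. To beat the factor 3, a variant must merge many runs and still miss most of the large ones.

We use the following Chernoff bound [11, Theorem 1.1]. If $W$ is a sum of independent random variables with values in $[0,1]$, then $\Pr[W<\mathbb EW/2]\le\exp(-\mathbb EW/8)$.

**Theorem 3.** *For every $0<\varepsilon\le1$ and $n\ge3$, there is a shape with $n$ matrices on which every set $\mathcal Z$ with $\rho(\mathcal Z)\le3-\varepsilon$ satisfies*

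$$
|\mathcal Z|\ge\tfrac12\exp\left(10^{-13}\varepsilon^5n\right).
$$

*The shape uses only general and lower-triangular matrices, none of them inverted.*

*Proof.* Let $k=\lceil1000/\varepsilon\rceil$ and $N=\lfloor n/(k+1)\rfloor$, so that $k+1\le1002/\varepsilon$. If $N<50/\varepsilon$, then $n<51\cdot1002/\varepsilon^2$ and the claimed bound is below 1. Assume $N\ge50/\varepsilon$.

The shape is

$$
D_0\,G_1D_1\,G_2D_2\cdots G_ND_N .
$$

Each $G_i$ is rectangular. Each of $D_1,\dots,D_N$ is a sequence of $k$ lower-triangular matrices, and $D_0$ is a sequence of $n-N(k+1)\le k$ such matrices. For $S\subseteq\{1,\dots,N\}$, define an instance as follows. Set $q_0=x_0=1$. The matrices of $D_i$ have order $x_i=k$ if $i\in S$, and $x_i=1$ otherwise.

Put each $i$ into $S$ independently with probability $\delta=8/k^3$. By Markov's inequality, $|S|\le2\delta N$ with probability at least $1/2$. Call such a set $S$ *sparse*.

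*The optimal cost.* Multiply out every $D_i$ with $i\ge1$ and $i\notin S$, and then evaluate from left to right. Nothing is inverted, so by Lemma 1 the second phase costs at most the sum of the prices. The $G_i$ contribute $\sum_i2x_{i-1}x_i\le2\sum_{i\ge1}x_i^2\le2N+2|S|k^2$. Over both phases, $D_0$ contributes at most $k$. Any other $D_i$ contributes $(k+2)/3$ if $i\notin S$, and $k^3$ if $i\in S$. For sparse $S$, this gives

$$
T_{\rm opt}\le k+\frac{N(k+8)}3+|S|k^2(k+2)\le\frac{kN}3\left(1+\frac3N+\frac{104}k\right)\le\frac{kN}3\left(1+\frac\varepsilon6\right). \tag{8}
$$

A variant within a factor $3-\varepsilon$ of optimal therefore costs at most $kN(1-\varepsilon/6)$.

*The cost of a fixed variant.* Let $A$ be any variant. For $i\ge1$, let $ky_i$ be the number of its associations with both operands inside $D_i$, so that $0\le y_i\le1$. Each of them costs at least $x_i^3/3$.

These associations leave $k(1-y_i)$ maximal operands inside $D_i$. Each such operand is next associated with an operand that contains $G_i$ or $G_{i+1}$, at a cost of at least $x_i^2$ by (C1). All the associations counted so far are distinct. Put $Y=\sum_iy_i$ and $Y_S=\sum_{i\in S}y_i$. Using $x_i\ge1$ and $(k^3-1)/3\ge k^3/4$, we get

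$$
\frac{T(A)}k\ge\sum_{i=1}^N\left(\frac{y_ix_i^3}3+1-y_i\right)\ge N-\frac23Y+\frac{k^3}4Y_S. \tag{9}
$$

Hence $T(A)\le kN(1-\varepsilon/6)$ requires both

$$
Y\ge\frac{\varepsilon N}4\qquad\text{and}\qquad Y_S\le\frac{8Y}{3k^3}=\frac{\delta Y}3 .
$$

The $y_i$ do not depend on $S$, and $\mathbb EY_S=\delta Y$. By the Chernoff bound, the two conditions hold together with probability at most $\exp(-\varepsilon N/(4k^3))$.

*Counting.* Every sparse $S$ must be served by some variant in $\mathcal Z$. The union bound gives

$$
|\mathcal Z|\ge\tfrac12\exp\left(\frac{\varepsilon N}{4k^3}\right). \tag{10}
$$

Finally, $N\ge n/(2(k+1))$, so the exponent is at least $\varepsilon^5n/(8\cdot1002^4)\ge10^{-13}\varepsilon^5n$. ∎

Theorems 2 and 3 determine the trade-off up to constants. Let $\rho^*(n,K)$ be the least factor that can be achieved with at most $K$ variants on every shape with $n$ matrices.

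**Corollary 1.** *For all sufficiently large $n$ and all $n^2\le K\le2^n$,*

$$
3-\rho^*(n,K)=\Theta\left(\Big(\frac{\log K}{n}\Big)^{1/5}\right),
$$

*with absolute implied constants.*

*Proof.* Take $\varepsilon=(\log_2K/n)^{1/5}/48$. Then $\varepsilon\le1/48$ and $\varepsilon^{-1}\le48n^{1/5}$, so Theorem 2 applies for large $n$. It uses at most $48(n+1)n^{1/5}K^{1/24}\le K$ variants. Hence $3-\rho^*\ge\varepsilon$.

Conversely, take $\varepsilon=(10^{13}\ln(4K)/n)^{1/5}$. If $\varepsilon\le1$, Theorem 3 shows that the factor $3-\varepsilon$ needs at least $2K$ variants, so $3-\rho^*<\varepsilon$. If $\varepsilon>1$, then $3-\rho^*\le2<2\varepsilon$. ∎

The same construction shows that the dependence on the runs in Theorem 1 is asymptotically sharp.

**Corollary 2.** *Fix an integer $j\ge4$ and $0<\varepsilon\le1$. On shapes whose runs have length at most $j$, we have $\rho(\mathcal E_{\rm a})\le3j/(j+2)+O(1/n)$. For all large $n$, some such shape needs $2^{\Omega(n)}$ variants to achieve $3j/(j+2)-\varepsilon$. The implied constants may depend on $j$ and $\varepsilon$.*

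*Proof.* The upper bound is Theorem 1 with $r\ge n/j$.

For the lower bound, put $\lambda=(j+2)/j$. In the proof of Theorem 3, let $k\ge1000/\varepsilon$ be a fixed multiple of $j$. Let each $D_i$ consist of runs of length $j$ that are alternately lower- and upper-triangular; the last run of $D_0$ may be shorter.

To bound the optimal cost, multiply out each run separately. A sequence $D_i$ with $i\ge1$ and $i\notin S$ now contributes $k\lambda/3$. The bound (8) becomes $T_{\rm opt}\le(kN/3)(\lambda+\varepsilon/6)$. Since $\lambda\ge1$, we again have $(3/\lambda-\varepsilon)T_{\rm opt}\le kN(1-\varepsilon/6)$. The derivations of (9) and (10) are unchanged, and $N=\Omega(n)$. ∎

## VII. Conclusions

In the FLOP model of [1], one fanning-out variant per class of sizes suffices to stay within a factor 3 of optimal, provided that it is anchored at the first index of the class. To dispatch with this guarantee, it is enough to find an anchor of minimum size. No subexponential number of variants gives a smaller constant for all chains. Within the range of Corollary 1, the improvement obtainable from $K$ variants is of order $(\log K/n)^{1/5}$.

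The results concern leading-order FLOP counts and make no claim about execution time. The lower bounds count complete variants. They do not apply to generated code that shares parts between variants and branches separately on each run. The hard instances of Section VI suggest that such local branching is the natural way for a compact program to get below the factor 3.

## Appendix

### A. Proof of Lemma 2

Let $X=M_{a+1}\cdots M_b$, $Y=M_{b+1}\cdots M_c$, and $Z=XY$. Write $x=q_a$, $y=q_b$, and $z=q_c$; each is at least 1. We use two facts repeatedly. First, if $\chi\le t$ and $t\ge1$, then $\chi\le2t-1$. Second, by (C1), a direct association of an operand $W$ with a plain operand has $t\ge p(W)\ge1$.

**Case I: $m<a$ or $m>c$.** Here $\chi=p(X)+p(Y)-p(Z)$. There are six subcases.

- The association is a merge. Then $\chi-2t=x^2-2x^3/3$. This is non-increasing for $x\ge1$, so it is at most $1/3$.
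- The operands have opposite triangularity. Then $p(Z)\ge2x^2$, so $\chi\le0$. Since $t\ge2/3$, we get $\chi\le2t-1$.
- The association is propagated, and the operands are not both triangular. Then $Z$ is pending and general, which is the most expensive kind of operand of order $x$. Hence $\chi\le\min\{p(X),p(Y)\}$. If one operand is triangular, then $\chi\le x^2\le x^3=t$. Otherwise $\chi\le8x^3/3\le4x^3-1=2t-1$.
- Both operands are plain. Then $\chi=2(xy+yz-xz)\le4xyz-2=2t-2$.
- The association is direct, and exactly one operand is plain. The other operand $W$ is square, so $Z$ has the same price as the plain operand. Hence $\chi=p(W)\le t$.
- The association is direct, with a pending operand $W$ and a triangular operand. Then $\chi=x^2+f(W)\le5x^3/3\le t$ by (C4).

**Case II: $m=a$.** Here $x=1$ and $\chi=p(Y)$. There are four subcases.

- $X$ is triangular, so $y=1$. For a merge, $\chi=1=2t+1/3$. Otherwise the association is opening. If $Y$ is triangular, then $\chi=1\le2t$. If $Y$ is plain, then $\chi=2z=2t$. If $Y$ is pending, then $\chi\le8/3$ and $t\ge1$, so $\chi\le2t+2/3$.
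- $X$ is not triangular, and the association is propagated. All three sizes are 1. If $Y$ is triangular, then $\chi=1=t$. Otherwise $\chi\le8/3\le3=2t-1$.
- $X$ is plain, and the association is direct. Then $t=p(Y)=\chi$.
- $X$ is pending, and the association is direct, so $y=1$. If $Y$ is plain, then $t\ge2z=\chi$. If $Y$ is triangular, then $t\ge5/3>1=\chi$.

In the remaining cases, $a<m\le c$. Since $m$ is a positive anchor, $M_m$ is rectangular. By (R3), the operand that contains it is plain, and the association is direct. It is not a merge.

**Case III: $m=b$.** Here $X$ is plain, $y=1$, and $\chi=2xz$. By (C1), $t=x\sigma(Y)+f(Y)$. If $Y$ is not triangular, then $t\ge2xz=\chi$. If $Y$ is triangular, then the association is opening, $z=1$, and $\chi=2x=2t$.

**Case IV: $m=c$.** Here $Y$ is plain and $\chi=p(X)\le t$.

**Case V: $a<m<b$.** Here $X$ is plain and $\chi=p(Y)+2x(z-y)$. If $Y$ is plain, then $\chi=2(yz+xz-xy)\le4xyz-2=2t-2$. Otherwise $y=z$ and $\chi=p(Y)\le t$.

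**Case VI: $b<m<c$.** Here $Y$ is plain and $\chi=p(X)+2z(x-y)$. This is Case V with the roles of $(X,x)$ and $(Y,z)$ exchanged. ∎

### B. Kernels

The table relates rules (C1)–(C4) to the 18 kernels of [1, Table I]. In the rows for (C1), the operand $X$ is associated with a plain operand of outer size $w$. A plain $X$ has size $x\times y$, and all other operands $X$ have order $x$.

| Rule | Operands | Kernels | FLOPs |
|---|---|---|---|
| (C1) | $X$ plain | GEMM, SYMM, SYSYMM | $2wxy$ |
| (C1) | $X$ triangular | TRMM, TRSYMM, TRSM, TRSYSV | $wx^2$ |
| (C1) | $X$ pending, general | GEGESV, GESYSV | $2wx^2+2x^3/3$ |
| (C1) | $X$ pending, symmetric | SYGESV, SYSYSV, POGESV, POSYSV | $2wx^2+x^3/3$ |
| (C2) | same triangularity | TRTRMM, TRTRSV | $x^3/3$ |
| (C2) | opposite, both or neither inverted | TRTRMM | $2x^3/3$ |
| (C2) | opposite, exactly one inverted | TRTRSV | $x^3$ |
| (C3) | one triangular | TRMM, TRSYMM, TRSM, TRSYSV | $x^3$ |
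| (C3) | none triangular | GEMM, SYMM, SYSYMM | $2x^3$ |
| (C4) | $X$ general | GETRSV | $2x^3$ or $8x^3/3$ |
| (C4) | $X$ symmetric | SYTRSV, POTRSV | $5x^3/3$ or $7x^3/3$ |
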